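\documentclass[letterpaper, 10 pt, draftcls, onecolumn]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath,bm,times}
\usepackage{amssymb}
\usepackage{tabularx}

\newtheorem{mydef}{\textbf{Definition}}[section]
\newtheorem{thm}[mydef]{\textbf{Theorem}}
\newtheorem{lemma}[mydef]{\textbf{Lemma}}
\newtheorem{prop}[mydef]{\textbf{Proposition}}
\newtheorem{cor}[mydef]{\textbf{Corollary}}
\newtheorem{remark}[mydef]{\textbf{Remark}}

\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\sepline}{\begin{center}\line(1,0){450}\end{center}}

\allowdisplaybreaks[1]

\title{\LARGE \bf
Time-Optimal LTI Distributed Observers for LTI Plants: Necessary and Sufficient Conditions for Omniscience by a Deadline
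}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An autonomous discrete-time linear time-invariant (LTI) plant of order $n$ is monitored by $m$ observers. Each observer measures part of the output and hears once per time step from its neighbors in a fixed directed graph. Park and Martins determined when all of the estimates can converge to the state of the plant. This paper determines how soon each estimate can be exact, and shows that one LTI distributed observer attains all of these limits together. For every noise-free plant and every graph, and from arbitrary initial conditions, each observer recovers each linear function of the state as early as any nonlinear or time-varying scheme with unlimited memory and message size could. If the plant matrix is invertible, the observers have order $n$, and each receives the fewest scalars per step possible for an LTI design with this property. If it is singular, extra states can be unavoidable, and we bound their number. We also show that on directed cycles, from arbitrary initial conditions, the scalar-weight update rule of Park and Martins can need at least $n(m-2)/2$ steps where $n/2+m-1$ suffice, and can need at least $m-4$ augmented states merely to converge.
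\end{abstract}

\section{Introduction} \label{sec_intro}
We study a linear time-invariant (LTI) plant whose output is divided among $m$ observers:
\begin{equation} \label{eq_plant}
	\begin{split}
		x(k+1) &= Ax(k), \\
		y_i(k) &= H_i x(k), \quad i \in \mathbb{V} = \{1, \cdots, m\},
	\end{split}
\end{equation}
where $x(k) \in \mathbb{R}^n$ and $y_i(k) \in \mathbb{R}^{r_i}$. The observers are the vertices of a directed graph $\mathcal{G} = (\mathbb{V}, \mathbb{E})$, and one message crosses each edge per time step. Observer $i$ forms an estimate $\hat{x}_i(k)$, with error $\xt_i(k) = x(k) - \hat{x}_i(k)$. Following \cite{park2014}, we say that \textit{omniscience} is achieved asymptotically if all of these errors tend to zero.

The main theorem of Park and Martins \cite{park2014} states that asymptotic omniscience is possible exactly when the plant is detectable from each source component of $\mathcal{G}$, that is, from each strongly connected component that no edge enters. When it is possible, LTI observers achieve it. Thus nonlinear and time-varying schemes have no advantage as far as eventual convergence is concerned.

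\textbf{Our goals} are \textbf{(i)} to find what each observer can know about the state at each finite time, and \textbf{(ii)} to attain this limit with LTI observers of low order that exchange short messages. \textbf{The difficulties} are that \textbf{(i)} one set of constant gains has to be optimal at all times and at all observers, and \textbf{(ii)} an observer of low order has to discard most of its data without delaying any observer downstream.

\subsection{Motivation}
\subsubsection{Convergence vs Settling Time}
An asymptotic guarantee does not say how long the estimates stay wrong after a disturbance. Pole placement does not settle this question either. The error system has order at least $nm$, so its transient may last that long even when all its poles are at the origin. With a single observer the answer is classical: an observer of order $n$ recovers the state of an observable plant in a number of steps equal to the observability index. We seek the counterpart of this fact for a network.

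\subsubsection{Forwarding Measurements vs Sharing Estimates}
The observers can learn everything as early as possible by forwarding and storing all measurements. As noted in \cite{park2014}, the memory and the messages then grow with the network. Sharing state estimates avoids this growth, and one might expect it to cost time. We show that it costs none when $A$ is invertible.

\subsection{Contribution of This Work}
\textbf{(i)} For every plant and graph, we construct an LTI distributed observer that recovers every linear function of the state, at every observer, at the earliest time possible for any scheme. This gives a necessary and sufficient condition for omniscience by prescribed deadlines. The same observer achieves asymptotic omniscience whenever the condition of \cite{park2014} holds.

\textbf{(ii)} For invertible $A$, our observer is the update rule of \cite{park2014} with the augmented states removed and the scalar weights replaced by projections. We find the exact number of scalars that each observer must receive per step in a time-optimal LTI design, and our design attains all of these numbers simultaneously.

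\textbf{(iii)} We show that the change of weights is needed. On directed cycles, scalar weights can force a settling time of order $nm$ in place of $n+m$, and they can force $m-4$ augmented states. The size of the augmented state was left open in \cite{park2014}. Our bound matches the later upper bound of \cite{park2017} up to an additive constant.

\subsection{Paper Organization}
Section \ref{sec_formulation} sets up the problem and reviews earlier work. Section \ref{sec_main_result} states the results, and Section \ref{sec_application} applies them to plants with noise. The main theorem is proved in Section \ref{sec_proof}, and Section \ref{sec_conclusion} concludes. Two of the lower bounds are proved in the Appendices.

\section{Problem Formulation} \label{sec_formulation}
\subsection{Notation}
Linear functions of the state are written as row vectors. Norms are Euclidean or induced by the Euclidean norm.

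\noindent
\begin{tabularx}{\linewidth}{l X}
	$\mathbb{N}_i$ & The set consisting of $i$ and all $j$ with $(j,i) \in \mathbb{E}$. \\
	$d(j,i)$ & The length of a shortest directed path from $j$ to $i$. It is $0$ if $j=i$, and $\infty$ if there is no path. \\
	$\mathbb{A}_i$, $D_i$ & The set $\{j \mid d(j,i) < \infty\}$, and the maximum of $d(j,i)$ over this set. \\
	$H_{\mathbb{J}}$, $H$ & The matrix obtained by stacking $H_j$ for $j \in \mathbb{J}$, and the matrix $H_{\mathbb{V}}$. \\
	$\row(M)$ & The row space of a matrix $M$. \\
	$\cR A$, $\cR^{\perp}$ & For a space $\cR$ of row vectors, $\{gA \mid g \in \cR\}$ and $\{x \mid gx = 0 \text{ for all } g \in \cR\}$. \\
	$e_j$, $Z_p$ & The $j$-th unit column vector, and the $p \times p$ cyclic shift given by $e_j^T Z_p = e_{j+1}^T$, with indices modulo $p$.
\end{tabularx}

\subsection{Classes of Distributed Observers and Main Problem}
We compare our design with all \textit{schemes} of the form
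\begin{equation} \label{eq_scheme}
	\xi_i(k+1) = \varphi_{i,k}\left( (\xi_j(k))_{j \in \mathbb{N}_i}, \, y_i(k) \right), \qquad \hat{x}_i(k) = \psi_{i,k}(\xi_i(k)).
\end{equation}
The maps and the sets in which the $\xi_i$ take values are arbitrary. The initial values $\xi_i(0)$ may be chosen by the designer, but may not depend on $x(0)$. The timing in \eqref{eq_scheme} is the same as in \cite{park2014}.

An \textit{LTI distributed observer} is a scheme with real, finite-dimensional states of the form
\begin{equation} \label{eq_lti}
	\begin{split}
		\xi_i(k+1) &= \mathbf{F}_i \xi_i(k) + \mathbf{G}_i u_i(k) + \mathbf{K}_i y_i(k), \qquad \hat{x}_i(k) = \mathbf{C}_i \xi_i(k), \\
		u_i(k) &= \left( \mathbf{E}_{ij} \xi_j(k) \right)_{j \in \mathbb{N}_i \setminus \{i\}}.
	\end{split}
\end{equation}
We write $\xi$ for the vector of all $\xi_i$. The \textit{order} of observer $i$ is $\dim \xi_i$. Its \textit{inflow} is $c_i = \dim u_i$, the number of scalars that it receives per step over all incoming edges together.

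Two subclasses of \eqref{eq_lti} will be used. The first has matrix weights and no augmented state:
\begin{equation} \label{eq_static}
	\hat{x}_i(k+1) = A \sum_{j \in \mathbb{N}_i} \mathbf{W}_{ij} \hat{x}_j(k) + \mathbf{K}_i \left( y_i(k) - H_i \hat{x}_i(k) \right), \qquad \sum_{j \in \mathbb{N}_i} \mathbf{W}_{ij} = I_n.
\end{equation}
It has order $n$ and can be implemented with inflow $\sum_{j \neq i} \rank \mathbf{W}_{ij}$. The second is the class of \cite{park2014}, which has real scalar weights with $\sum_{j \in \mathbb{N}_i} \mathbf{w}_{ij} = 1$ and augmented states $z_i \in \mathbb{R}^{\mu_i}$:
\begin{equation} \label{eq_scalar}
	\begin{split}
		\hat{x}_i(k+1) &= A \sum_{j \in \mathbb{N}_i} \mathbf{w}_{ij} \hat{x}_j(k) + \mathbf{K}_i \left( y_i(k) - H_i \hat{x}_i(k) \right) + \mathbf{P}_i z_i(k), \\
		z_i(k+1) &= \mathbf{Q}_i \left( y_i(k) - H_i \hat{x}_i(k) \right) + \mathbf{S}_i z_i(k).
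	\end{split}
\end{equation}

\begin{mydef}[\textbf{Time-optimality}] \label{def_optimal}
	An LTI distributed observer is \textit{time-optimal} if the following holds for every $i \in \mathbb{V}$, $k \geq 0$ and $f \in \mathbb{R}^{1 \times n}$. Whenever some scheme \eqref{eq_scheme} gives $f \xt_i(k) = 0$ for all $x(0)$, the observer gives $f \xt_i(k) = 0$ for all $x(0)$ and all $\xi(0)$.
\end{mydef}

The competing scheme may be tailored to $(i,k,f)$ and may choose its initial state. The observer may do neither.

\sepline
\textbf{\textit{Problem:}} For a plant \eqref{eq_plant} and a graph $\mathcal{G}$, find the deadlines by which the observers can know the state. Decide whether a time-optimal LTI distributed observer exists, and find what order and inflow it requires.
\sepline

\subsection{Comparative Review of Related Work}
Park and Martins \cite{park2017} refined \cite{park2014} by showing that at most one augmented state per observer is needed in \eqref{eq_scalar} on average. Wang and Morse \cite{wang2018} used matrix weights and $m-1$ extra states to assign the spectrum of the error system, for observable plants, nonzero $H_i$ and strongly connected graphs. In discrete time, assigning the spectrum bounds the settling time only by the total order $nm+m-1$.

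Observers of order $n$ were obtained by Mitra and Sundaram \cite{mitra2018}, by del Nozal et al. \cite{delnozal2019}, and, for invertible $A$, by Rego et al. \cite{rego2017}. Matrix weights and the removal of augmented states are therefore not new. Han et al. \cite{han2018} lowered the order further in continuous time by allowing direct feedthrough of $y_i$. The recent designs \cite{fattore2026, zhao2026} give solvability conditions for asymptotic convergence under particular gain structures.

Finite-time convergence was obtained by Mitra et al. \cite{mitra2022} with freshness counters. Their bound is $n + 2m(m-1)T$ steps for an observable plant, on graphs that may vary in time and are jointly strongly connected over windows of length $T$. The methods of \cite{fioravanti2024, wang2024} use several rounds of communication per sample, which \eqref{eq_scheme} excludes.

\textbf{Comparison with the closest work:} The designs nearest to ours are \cite{mitra2018} and \cite{delnozal2019}. They decompose the state according to which sensors, or which multi-hop neighborhoods, can \textit{eventually} observe it. We decompose it according to the \textit{time} at which it becomes known, which combines hop counts with powers of $A$. The Example in Section \ref{sec_main_result} shows that this can reduce the settling time from $n$ to $2$. To our knowledge, no earlier design of order $n$ has been shown to attain the least settling time, and the lower bounds on inflow and order given here are new.

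Several ingredients have earlier sources. The selection of independent rows in order of age goes back to Luenberger's canonical forms \cite{luenberger1967}, and the preference for fresh information is central to \cite{mitra2022}. The dimension count in Lemma \ref{lemma_inflow} is adapted from the theory of minimal polynomial bases \cite{forney1975}.

\section{Main Result} \label{sec_main_result}
The result is expressed through two families of subspaces.

\begin{mydef} \label{def_spaces}
	For $i \in \mathbb{V}$ and $k \geq 0$, let
	\begin{equation} \label{eq_spaces}
		\cR_i(k) \overset{def}{=} \sum_{\substack{j \in \mathbb{V}, \ t \geq 0 \\ t + d(j,i) \leq k-1}} \row(H_j A^t), \qquad
		\cL_i(k) \overset{def}{=} \left\{ f \in \mathbb{R}^{1 \times n} \mid fA^k \in \cR_i(k) \right\},
	\end{equation}
	so that $\cR_i(0) = \cL_i(0) = \{0\}$. Let
	\begin{align*}
		\varepsilon_i(k) &\overset{def}{=} \max \left\{ \|A^k x\| \mid x \in \cR_i(k)^{\perp}, \ \|x\| \leq 1 \right\}, \\
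		\gamma_i(k) &\overset{def}{=} \dim \cR_i(k) - \dim \left( \cR_i(k-1) + \cR_i(k-1)A \right) \quad (k \geq 1), \qquad c_i^{\star} \overset{def}{=} \sum_{k \geq 2} \gamma_i(k).
	\end{align*}
	Finally, let $\tau_i$ be the first time from which $\cL_i(k)$ stays constant, and let $\tau = \max_i \tau_i$.
\end{mydef}

The space $\cR_i(k)$ is spanned by the measurements of $x(0)$ that can reach observer $i$ by time $k$. The space $\cL_i(k)$ consists of the linear functions of $x(k)$ that these measurements determine. Lemma \ref{lemma_spaces} shows that
\begin{equation} \label{eq_simple_bounds}
	\tau_i \leq n + D_i, \qquad c_i^{\star} \leq \rank H - \rank H_i.
\end{equation}

\sepline
\begin{thm}[\textbf{Time-optimal Omniscience}] \label{thm_main}
	For every plant \eqref{eq_plant} and every directed graph $\mathcal{G}$, the following hold.
	\begin{itemize}
		\item[\textbf{(i)}] Under any scheme \eqref{eq_scheme}, if $f \xt_i(k) = 0$ for all $x(0)$, then $f \in \cL_i(k)$. Moreover, $\sup_{\|x(0)\| \leq 1} \|\xt_i(k)\| \geq \varepsilon_i(k)$.
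		\item[\textbf{(ii)}] There are an LTI distributed observer and a constant $\kappa$, depending on the plant and the graph, such that for all $i$, $k$, $x(0)$ and $\xi(0)$,
		\begin{align}
			f \xt_i(k) &= 0 \quad \text{for every } f \in \cL_i(k), \label{eq_exact} \\
			\|\xt_i(k)\| &\leq \kappa \, \varepsilon_i(k) \left( \|x(0)\| + \|\xi(0)\| \right). \label{eq_decay}
		\end{align}
		In particular, it is time-optimal. Observer $i$ has order at most $n + (\tau - 1) \dim \ker A$ and inflow at most $c_i^{\star}$.
		\item[\textbf{(iii)}] Suppose that $A$ is invertible. Then the observer in \textbf{(ii)} can be taken in the form \eqref{eq_static}, where for each $i$ the $\mathbf{W}_{ij}$ are complementary projections. Its inflows are minimal: every time-optimal LTI distributed observer, of any order, has $c_i \geq c_i^{\star}$ for all $i$.
	\end{itemize}
\end{thm}
\sepline

\begin{cor}[\textbf{Rank Condition for Omniscience by a Deadline}] \label{cor_main}
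	Given deadlines $k_1, \cdots, k_m$, some scheme achieves $\hat{x}_i(k_i) = x(k_i)$ for all $i$ and all $x(0)$ if and only if
	\begin{equation} \label{eq_deadline}
		\row(A^{k_i}) \subseteq \cR_i(k_i) \quad \text{for all } i \in \mathbb{V}.
	\end{equation}
	The single observer of Theorem \ref{thm_main} meets every such set of deadlines and stays exact afterwards. It also achieves omniscience asymptotically if and only if the plant is detectable from every source component of $\mathcal{G}$.
\end{cor}

\begin{remark} \label{remark_index}
	If $(A, H_{\mathbb{A}_i})$ is observable with observability index $\nu_i$, then $\cR_i(\nu_i + D_i) = \mathbb{R}^{1 \times n}$. Observer $i$ is then exact from time $\tau_i \leq \nu_i + D_i \leq n+m-1$. If the pair is only detectable, \eqref{eq_decay} shows that the worst-case error is within a constant factor of the least possible one at all times.
\end{remark}

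\textit{\textbf{Example:}} Let $\mathcal{G}$ be complete, with $m = n \geq 3$, $A = 2Z_n$ and $H_i = e_i^T$. Then $\tau_i = 2$ and $c_i^{\star} = n-2$. With superscripts denoting coordinates modulo $n$, the observer of Theorem \ref{thm_main} is
\begin{equation*}
	\hat{x}_i^{(i-1)}(k+1) = 2 y_i(k), \qquad \hat{x}_i^{(j-2)}(k+1) = 2 \hat{x}_j^{(j-1)}(k) \quad \text{for } j \neq i+1.
\end{equation*}
All estimates are exact after two steps. Since each pair $(A, H_i)$ is observable, the decompositions of \cite{mitra2018, delnozal2019} leave at least one observer to rely on its own scalar output. That observer needs $n$ steps, whatever its gain.

\subsection{Additional properties and lower bounds} \label{subsection_properties}
\begin{itemize}
	\item[\textbf{(i)}] The observer is time-invariant and its initial state is arbitrary. Hence \eqref{eq_exact} and \eqref{eq_decay} apply again after any jump in the state of the plant or of the observers, and the jump need not be detected.

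	\item[\textbf{(ii)}] For invertible $A$, the construction computes the parameters of observer $i$ by Gaussian elimination from $A$, the $H_j$ and shortest paths to $i$. They do not depend on the parameters chosen by other observers.

	\item[\textbf{(iii)}] If $A$ is invertible and $(A, H_{\mathbb{A}_i})$ is observable, then the order $n$ is minimal among time-optimal observers \eqref{eq_lti}, because $\mathbf{C}_i \xi_i(\tau_i) = A^{\tau_i} x(0)$ takes every value in $\mathbb{R}^n$.

	\item[\textbf{(iv)}] For singular $A$, the extra states can be traded for a delay. Let $s$ be the size of the largest Jordan block of $A$ at zero. From time $s$ on, the state lies in the range $\mathcal{X}$ of $A^s$, on which $A$ is invertible. Apply Theorem \ref{thm_main} to the plant restricted to $\mathcal{X}$. The resulting observers have order $\dim \mathcal{X} < n$. By Lemma \ref{lemma_spaces}\textbf{(iii)}, their errors at time $s+k$ lie in $A^k(\cR_i(k)^{\perp} \cap \mathcal{X}) \subseteq \cL_i(k)^{\perp}$, so they are late by at most $s$ steps.
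\end{itemize}

If no delay is accepted, the order bound of Theorem \ref{thm_main} is sharp in the worst case, up to an additive $\dim \ker A$.

\begin{prop} \label{prop_singular}
	For all $m \geq 2$ and $p \geq 1$, there are a plant with $n = 2p$ and $\dim \ker A = p$, and a graph on $m$ vertices, with the following properties. The order bound of Theorem \ref{thm_main}\textbf{(ii)} is at most $(m+1)p$, and every time-optimal LTI distributed observer contains an observer of order at least $mp$.
\end{prop}
\begin{proof}
	See Appendix \ref{appen_singular}.
\end{proof}

The next Theorem shows that Theorem \ref{thm_main} cannot be obtained within the class \eqref{eq_scalar}.

\begin{thm}[\textbf{Cost of Scalar Weights}] \label{thm_scalar}
	Let $\mathcal{G}$ be the directed cycle $1 \to 2 \to \cdots \to m \to 1$ with $m \geq 5$. Let $n = 2p$, $\lambda > 1$ and
	\begin{equation*}
		A = \lambda \diag(Z_p, Z_p), \qquad H_1 = e_1^T, \qquad H_2 = e_{p+1}^T, \qquad H_i = 0 \ \text{ for } i \geq 3.
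	\end{equation*}
	The observer \eqref{eq_static} of Theorem \ref{thm_main} is exact at all vertices after $n/2 + m - 1$ steps. For observers of the form \eqref{eq_scalar}, the following hold.
	\begin{itemize}
		\item[\textbf{(i)}] If $\xt_i(k) = 0$ for all $i$ and all initial states of the plant and the observers, then $k \geq n(m-2)/2$, whatever the dimensions $\mu_i$.
		\item[\textbf{(ii)}] Let $p = 1$ and let $\lambda$ exceed a threshold that depends only on $m$. If omniscience is achieved asymptotically from all initial states of the plant and the observers, then $\sum_i \mu_i \geq m-4$.
	\end{itemize}
\end{thm}
\begin{proof}
	See Appendix \ref{appen_scalar}.
\end{proof}

\section{Application to Estimation in the Presence of Noise} \label{sec_application}
When a plant is strongly unstable, the age of the data governs the size of the error. To make this precise, we introduce a scale $\lambda > 0$ and consider
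\begin{equation} \label{eq_noisy}
	x(k+1) = \lambda A x(k) + w(k), \qquad y_i(k) = H_i x(k) + v_i(k),
\end{equation}
where $x(0)$, the $w(k)$ and the $v_i(k)$ are independent standard Gaussian vectors. We use the observer \eqref{eq_static} that Theorem \ref{thm_main} gives for $A$, with $A$ and $\mathbf{K}_i$ multiplied by $\lambda$. Its mean-square error is optimal in every direction, up to a factor that does not grow with $\lambda$.

\begin{prop} \label{prop_noise}
	Suppose that $A$ is invertible and that the plant is observable from every source component. Put
	\begin{equation*}
		\sigma_i(f, \lambda) = \sum_{t=0}^{\tau_i - 1} \max(1, \lambda)^{2t+2} \dist \left( f, \cL_i(t) \right)^2.
	\end{equation*}
	There are constants $\kappa_1, \kappa_2 > 0$, depending only on $A$, the $H_j$ and $\mathcal{G}$, such that the following hold for all $\lambda > 0$, $i \in \mathbb{V}$, $f \in \mathbb{R}^{1 \times n}$ and $k \geq \tau_i$.
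	\begin{itemize}
		\item[\textbf{(i)}] The above observer satisfies $\mathrm{E} |f \xt_i(k)|^2 \leq \kappa_1 \sigma_i(f, \lambda)$.
		\item[\textbf{(ii)}] Every measurable scheme \eqref{eq_scheme} satisfies $\mathrm{E} |f \xt_i(k)|^2 \geq \kappa_2 \sigma_i(f, \lambda)$.
	\end{itemize}
\end{prop}

\subsection{Proof of the Upper Bound}
Each $\mathbb{A}_i$ contains a source component, so $\cL_i(\tau_i) = \mathbb{R}^{1 \times n}$. Let $M$ be the matrix of the stacked error dynamics of \eqref{eq_static} for the plant \eqref{eq_plant}, and let $N_i(t)$ be the $i$-th block row of $M^t$. By \eqref{eq_exact}, $g N_i(t) = 0$ for all $g \in \cL_i(t)$. Hence $\|f N_i(t)\| \leq \|M^t\| \dist(f, \cL_i(t))$, and $N_i(t) = 0$ for $t \geq \tau_i$. With $\overline{\mathbf{K}} = \diag(\mathbf{K}_1, \cdots, \mathbf{K}_m)$ and $v$ the stacked measurement noise, we obtain for $k \geq \tau_i$
\begin{equation*}
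	f \xt_i(k) = \sum_{t=0}^{\tau_i - 1} \lambda^t f N_i(t) \left( \mathbf{1} \otimes w(k-1-t) - \lambda \overline{\mathbf{K}} v(k-1-t) \right).
\end{equation*}
The terms are independent and have zero mean. Adding their variances proves \textbf{(i)}.

\subsection{Proof of the Lower Bound}
Let $a = \max(1, \|A^{-1}\|)$. The vector $w(k-1)$ is independent of $(x(k-1), \hat{x}_i(k))$, so $\mathrm{E}|f \xt_i(k)|^2 \geq \|f\|^2$. This proves \textbf{(ii)} for $\lambda \leq 2a$.

Let $\lambda > 2a$, and reveal the whole sequence $w$ to observer $i$. Up to known terms, $x(k)$ then equals $\theta = (\lambda A)^k x(0)$. By Lemma \ref{lemma_causal}, the data on which $\hat{x}_i(k)$ can depend are, up to known terms, $H_j (\lambda A)^{-s} \theta + v_j(k-s)$ for $d(j,i) < s \leq k$. The conditional covariance of $\theta$ is $J^{-1}$, where
\begin{equation*}
	\bar{x}^T J \bar{x} = \|(\lambda A)^{-k} \bar{x}\|^2 + \sum_{j} \sum_{d(j,i) < s \leq k} \|H_j (\lambda A)^{-s} \bar{x}\|^2.
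\end{equation*}
Fix $t < \tau_i$ and a unit vector $\bar{x} \in \cL_i(t)^{\perp}$ with $f \bar{x} = \dist(f, \cL_i(t))$. The space $\cL_i(t) = \cR_i(t) A^{-t}$ contains the rows of $H_j A^{-s}$ for $d(j,i) < s \leq t$. The terms with $s \leq t$ therefore vanish, and
\begin{equation*}
	\bar{x}^T J \bar{x} \leq (1 + \|H\|^2) \sum_{s > t} (a/\lambda)^{2s} \leq 2 (1 + \|H\|^2) (a/\lambda)^{2t+2}.
\end{equation*}
By the optimality of the conditional mean and the Cauchy--Schwarz inequality,
\begin{equation*}
	\mathrm{E}|f \xt_i(k)|^2 \geq f J^{-1} f^T \geq \frac{(f \bar{x})^2}{\bar{x}^T J \bar{x}} \geq \frac{\lambda^{2t+2} \dist(f, \cL_i(t))^2}{2 (1 + \|H\|^2) a^{2t+2}}.
\end{equation*}
Averaging over $t < \tau_i$ proves \textbf{(ii)}. \hfill \QED

\section{Proof of Main Theorem} \label{sec_proof}
Lemmas \ref{lemma_spaces} and \ref{lemma_causal} describe the information that can reach an observer. Lemmas \ref{lemma_registers}--\ref{lemma_static} analyze an observer that stores a few delayed linear functions of the state. Lemmas \ref{lemma_impulse} and \ref{lemma_inflow} bound the inflow from below. The pieces are assembled in Subsection \ref{subsection_assembly}.

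\subsection{Useful Results on the Available Information}
Let $\cO_i$ be the row space of the observability matrix of $(A, H_{\mathbb{A}_i})$, and let
\begin{equation*}
	\cH_i(k) \overset{def}{=} \sum_{j : \, d(j,i) \leq k-1} \row(H_j).
\end{equation*}

\begin{lemma} \label{lemma_spaces}
	The following hold for each $i \in \mathbb{V}$.
	\begin{itemize}
		\item[\textbf{(i)}] For $k \geq 1$, $\ \cR_i(k) = \cR_i(k-1) + \cR_i(k-1)A + \sum_{j : \, d(j,i) = k-1} \row(H_j)$.
		\item[\textbf{(ii)}] The spaces $\cL_i(k)$ increase with $k$. For $k \geq n + D_i$, we have $\cR_i(k) = \cO_i$ and $\cL_i(k) = \{f \mid fA^n \in \cO_i\} \supseteq \cO_i$.
		\item[\textbf{(iii)}] $\cL_i(k)^{\perp} = A^k \cR_i(k)^{\perp}$.
		\item[\textbf{(iv)}] The bounds \eqref{eq_simple_bounds} hold.
	\end{itemize}
\end{lemma}
\begin{proof}
	\textbf{(i)} The right side lies in $\cR_i(k)$ by \eqref{eq_spaces}. Conversely, take a row of $H_j A^t$ with $t + d(j,i) \leq k-1$. It lies in $\cR_i(k-1)A$ if $t \geq 1$, in $\cR_i(k-1)$ if $t = 0$ and $d(j,i) \leq k-2$, and in the last sum otherwise.

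	\textbf{(ii)} If $fA^k \in \cR_i(k)$, then $fA^{k+1} \in \cR_i(k)A \subseteq \cR_i(k+1)$. For $k \geq n + D_i$, the Cayley--Hamilton theorem gives $\cR_i(k) = \cO_i$. Since $\cO_i A \subseteq \cO_i$, the matrix $A$ acts on the quotient $\mathbb{R}^{1 \times n} / \cO_i$. The kernels of the powers of this action are constant from the $n$-th power on, which gives the formula for $\cL_i(k)$.

	\textbf{(iii)} A row $f$ annihilates $A^k \cR_i(k)^{\perp}$ if and only if $fA^k \in \cR_i(k)$.

	\textbf{(iv)} The bound on $\tau_i$ follows from \textbf{(ii)}. By \textbf{(i)}, $\cR_i(k)$ is the sum of $\cH_i(k)$ and $\cR_i(k-1) + \cR_i(k-1)A$, and the latter space contains $\cH_i(k-1)$. Hence $\gamma_i(k) \leq \dim \cH_i(k) - \dim \cH_i(k-1)$. Summing over $k \geq 2$ gives the bound on $c_i^{\star}$.
\end{proof}

\begin{lemma} \label{lemma_causal}
	Let a scheme \eqref{eq_scheme} with fixed initial values be driven by arbitrary sequences $y_j$. Then $\xi_i(k)$ and $\hat{x}_i(k)$ depend only on the values $y_j(t)$ with $t + d(j,i) \leq k-1$.
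\end{lemma}
\begin{proof}
	The claim holds for $k = 0$. The value $\xi_i(k+1)$ is a function of $y_i(k)$ and of $\xi_l(k)$ for $l \in \mathbb{N}_i$. Since $d(j,i) \leq d(j,l) + 1$ for these $l$, the claim follows by induction.
\end{proof}

\subsection{Construction of the Observer} \label{subsection_construction}
\textbf{Choice of rows:} For each $i$ and each $t \in \{1, \cdots, \tau\}$, we choose a basis $\mathbb{B}_{i,t}$ of a complement of $\cR_i(t-1)A$ in $\cR_i(t)$.

For $t = 1$, take a maximal independent set of rows of $H_i$.

For $t \geq 2$, first take vectors of $\cR_i(t-1)$ that form a basis of a complement of $\cR_i(t-1)A$ in $\cR_i(t-1) + \cR_i(t-1)A$. The \textit{parent} of each of these vectors is $i$ itself. By Lemma \ref{lemma_spaces}\textbf{(i)}, the basis can be completed with $\gamma_i(t)$ rows of matrices $H_l$ with $d(l,i) = t-1$. The parent of such a row is the vertex $j$ that precedes $i$ on a shortest path from $l$, so that $d(l,j) = t-2$. In both cases,
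\begin{equation} \label{eq_parent}
	b \in \cR_j(t-1) \quad \text{if } b \in \mathbb{B}_{i,t}, \ t \geq 2, \text{ and } j \in \mathbb{N}_i \text{ is its parent.}
\end{equation}
Induction on $t$ shows that
\begin{equation} \label{eq_span}
	\cR_i(t) = \mathrm{span} \left\{ bA^{t-s} \mid 1 \leq s \leq t, \ b \in \mathbb{B}_{i,s} \right\}.
\end{equation}

\textbf{Registers:} Observer $i$ keeps one scalar register $\zeta_{i,t,b}$ for each $t$ and each $b \in \mathbb{B}_{i,t}$. For $g \in \cR_i(t)$, fix an expansion $g = \sum_{s,b} \alpha_{s,b} \, bA^{t-s}$ as in \eqref{eq_span}, and define the \textit{readout}
\begin{equation*}
	\langle g \rangle_{i,t}(k) \overset{def}{=} \sum_{s,b} \alpha_{s,b} \, \zeta_{i,s,b}(k).
\end{equation*}
The registers are updated by
\begin{equation} \label{eq_registers}
	\zeta_{i,t,b}(k+1) =
	\begin{cases}
		\text{the entry } b x(k) \text{ of } y_i(k), & t = 1, \\
		\langle b \rangle_{j,t-1}(k), \text{ where } j \text{ is the parent of } b, & t \geq 2.
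	\end{cases}
\end{equation}
The second line is well defined by \eqref{eq_parent}. It requires one scalar from a neighbor if $j \neq i$, and none if $j = i$.

\begin{lemma} \label{lemma_registers}
	Let $1 \leq t \leq \tau$ and $k \geq t$. For all initial conditions, all $i$, all $b \in \mathbb{B}_{i,t}$ and all $g \in \cR_i(t)$,
	\begin{equation*}
		\zeta_{i,t,b}(k) = b x(k-t), \qquad \langle g \rangle_{i,t}(k) = g x(k-t).
	\end{equation*}
\end{lemma}
\begin{proof}
	We use induction on $t$, for all observers together. For $t = 1$, the first identity is \eqref{eq_registers}. For $t \geq 2$, the second identity at level $t-1$ gives $\zeta_{i,t,b}(k) = \langle b \rangle_{j,t-1}(k-1) = b x(k-t)$. The first identity at the levels $s \leq t$ then gives
	\begin{equation*}
		\langle g \rangle_{i,t}(k) = \sum_{s,b} \alpha_{s,b} \, b x(k-s) = \sum_{s,b} \alpha_{s,b} \, bA^{t-s} x(k-t) = g x(k-t).
	\end{equation*}
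\end{proof}

\textbf{Estimates:} Fix $i$ and let $\ell = \dim \cL_i(\tau)$. Choose a basis $f_1, \cdots, f_n$ of $\mathbb{R}^{1 \times n}$ such that each $\cL_i(t)$ is spanned by an initial segment of it. For $a \leq \ell$, let $t_a \in \{1, \cdots, \tau\}$ be the least $t$ with $f_a \in \cL_i(t)$. For $a > \ell$, add a scalar state $\eta_{i,a}$. The estimate is defined through its coordinates in this basis:
\begin{equation} \label{eq_output}
	\begin{aligned}
		f_a \hat{x}_i(k) &= \langle f_a A^{t_a} \rangle_{i,t_a}(k), && a \leq \ell, \\
		f_a \hat{x}_i(k) &= \eta_{i,a}(k), \qquad \eta_{i,a}(k+1) = f_a A \hat{x}_i(k), && a > \ell.
	\end{aligned}
\end{equation}
Equations \eqref{eq_registers} and \eqref{eq_output} define a distributed observer of the form \eqref{eq_lti}.

\begin{lemma} \label{lemma_performance}
	This observer satisfies \eqref{eq_exact} and \eqref{eq_decay}. Observer $i$ has order at most $n + (\tau-1) \dim \ker A$ and inflow at most $c_i^{\star}$.
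\end{lemma}
\begin{proof}
	\textbf{Exactness:} If $a \leq \ell$ and $t_a \leq k$, Lemma \ref{lemma_registers} gives $f_a \hat{x}_i(k) = f_a A^{t_a} x(k - t_a) = f_a x(k)$. These rows $f_a$ span $\cL_i(k)$, so \eqref{eq_exact} holds. By Lemma \ref{lemma_spaces}\textbf{(iii)}, it can be restated as
	\begin{equation} \label{eq_error_space}
		\xt_i(k) \in A^k \cR_i(k)^{\perp}.
	\end{equation}

	\textbf{Error bound:} Let $k_0 = n + D_i$. If $\varepsilon_i(k) = 0$, then $\xt_i(k) = 0$ by \eqref{eq_error_space}. The error is linear in $(x(0), \xi(0))$, so a large enough $\kappa$ gives \eqref{eq_decay} for the finitely many times $k \leq k_0$.

	For $k \geq k_0$, we claim that $\xt_i(k+1) = A \xt_i(k)$. Both sides lie in $A^{k+1} \cO_i^{\perp} = \cL_i(k+1)^{\perp}$, so both are annihilated by $f_a$ for $a \leq \ell$. For $a > \ell$, their products with $f_a$ agree by \eqref{eq_output}. This proves the claim. By \eqref{eq_error_space}, we can write $\xt_i(k_0) = A^{k_0} \bar{x}$, where $\bar{x} \in \cO_i^{\perp}$ depends linearly on $(x(0), \xi(0))$. Then $\|\xt_i(k)\| = \|A^k \bar{x}\| \leq \varepsilon_i(k) \|\bar{x}\|$ for all $k \geq k_0$, which gives \eqref{eq_decay}.

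	\textbf{Order and inflow:} The inflow is $\sum_{t=2}^{\tau} \gamma_i(t) \leq c_i^{\star}$. If $\tau \geq 1$, the number of registers is
	\begin{equation*}
		\sum_{t=1}^{\tau} \left( \dim \cR_i(t) - \dim (\cR_i(t-1)A) \right) \leq \dim \cR_i(\tau) + (\tau - 1) \dim \ker A,
	\end{equation*}
	because $\cR_i(0) = \{0\}$ and multiplication by $A$ lowers a dimension by at most $\dim \ker A$. Since $\cR_i(\tau) \subseteq \cO_i \subseteq \cL_i(\tau)$, we have $\dim \cR_i(\tau) \leq \ell$. Adding the $n - \ell$ states $\eta_{i,a}$ gives the bound on the order. If $\tau = 0$, the order is $n$, and $\cL_i(1) = \{0\}$ forces $\ker A = \{0\}$, so the bound holds in this case too.
\end{proof}

\begin{lemma} \label{lemma_static}
	If $A$ is invertible, the rows $f_a$ can be chosen so that the observer takes the form \eqref{eq_static}, with complementary projections $\mathbf{W}_{ij}$ and $\sum_{j \neq i} \rank \mathbf{W}_{ij} \leq c_i^{\star}$.
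\end{lemma}
\begin{proof}
	Now $|\mathbb{B}_{i,t}| = \dim \cR_i(t) - \dim \cR_i(t-1)$, so the spanning family in \eqref{eq_span} is a basis. Hence the rows $bA^{-s}$ with $s \leq t$ and $b \in \mathbb{B}_{i,s}$ form a basis of $\cL_i(t) = \cR_i(t)A^{-t}$. Take these rows, for $s \leq \tau$, as $f_1, \cdots, f_{\ell}$. Then \eqref{eq_output} gives, at all times,
	\begin{equation*}
		\zeta_{i,t,b} = bA^{-t} \hat{x}_i, \qquad \langle g \rangle_{i,t} = gA^{-t} \hat{x}_i.
	\end{equation*}
	Thus the state of observer $i$ is $T_i \hat{x}_i$, where $T_i$ is the invertible matrix with rows $f_1, \cdots, f_n$. Its updates become
	\begin{equation*}
		f_a \hat{x}_i(k+1) =
		\begin{cases}
			f_a A \hat{x}_i(k) + b \left( x(k) - \hat{x}_i(k) \right), & f_a = bA^{-1}, \ b \in \mathbb{B}_{i,1}, \\
			f_a A \hat{x}_j(k), & f_a = bA^{-t}, \ b \in \mathbb{B}_{i,t} \text{ with parent } j, \ t \geq 2, \\
			f_a A \hat{x}_i(k), & a > \ell.
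		\end{cases}
	\end{equation*}
	The last term in the first line is an entry of $y_i(k) - H_i \hat{x}_i(k)$. Each row uses the prediction $A\hat{x}_j(k)$ of exactly one $j \in \mathbb{N}_i$. Let $\Delta_{ij}$ be the diagonal $0$--$1$ matrix that marks the rows using $j$. We obtain \eqref{eq_static} with $\mathbf{W}_{ij} = (T_i A)^{-1} \Delta_{ij} (T_i A)$. These are complementary projections, and $\sum_{j \neq i} \rank \Delta_{ij} = \sum_{t=2}^{\tau} \gamma_i(t) \leq c_i^{\star}$.
\end{proof}

\subsection{A Lower Bound on the Inflow}
Consider any observer \eqref{eq_lti}, started from $\xi(0) = 0$, and fix $i$. Let $\Gamma_j(t)$ be the impulse response from $y_j$ to $\hat{x}_i$. By Lemma \ref{lemma_causal}, $\Gamma_j(t) = 0$ for $t \leq d(j,i)$. Hence the rows of $\Phi_t \overset{def}{=} \sum_j \Gamma_j(t) H_j$ lie in $\cH_i(t)$, and
\begin{equation*}
	\hat{x}_i(k) = \sum_{t=1}^{k} \Phi_t A^{k-t} x(0).
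\end{equation*}

\begin{lemma} \label{lemma_impulse}
	Suppose that the observer satisfies \eqref{eq_exact}, and let $f \in \cL_i(k)$. Then $\sum_{t=1}^{k} f \Phi_t A^{k-t} = fA^k$, and $f \Phi_t = 0$ for all $t > k$.
\end{lemma}
\begin{proof}
	For each $s \geq k$ we have $f \in \cL_i(s)$, and so $\sum_{t=1}^{s} f \Phi_t A^{s-t} = fA^s$. Multiply this identity by $A$ on the right and subtract it from the identity for $s+1$. The result is $f \Phi_{s+1} = 0$.
\end{proof}

\begin{lemma} \label{lemma_inflow}
	If $A$ is invertible and the observer satisfies \eqref{eq_exact}, then $c_i \geq c_i^{\star}$.
\end{lemma}
\begin{proof}
	Let $q$ be an indeterminate that stands for a unit delay, and put $\Phi(q) = \sum_{t \geq 1} \Phi_t q^t$. If $V(q)$ is the transfer matrix from the stacked output to $u_i$, then
	\begin{equation*}
		\Phi(q) = q \, \mathbf{C}_i (I - q \mathbf{F}_i)^{-1} \left( \mathbf{G}_i V(q) H + \mathbf{K}_i H_i \right).
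	\end{equation*}
	Since $\mathbf{G}_i$ has $c_i$ columns, the rank of $\Phi$ over the field $\mathbb{R}(q)$ satisfies
	\begin{equation} \label{eq_rank_upper}
		\rank \Phi \leq c_i + \rank H_i.
	\end{equation}

	Let $\cP(k)$ be the real vector space of polynomial rows $\rho(q) = \sum_{t=1}^{k} \rho_t q^t$ that lie in the row space of $\Phi$ over $\mathbb{R}(q)$ and have $\rho_t \in \cH_i(t)$ for each $t$. Put $\cP(k) = \{0\}$ for $k \leq 0$, and let $\pi_k = \dim \cP(k)$. Since $\cH_i(t)$ increases with $t$, both $\cP(k-1)$ and $q\cP(k-1)$ lie in $\cP(k)$. By \eqref{eq_spaces}, the formula
	\begin{equation*}
		\mathrm{ev}_k(\rho) \overset{def}{=} \sum_{t=1}^{k} \rho_t A^{k-t}
	\end{equation*}
	defines a linear map from $\cP(k)$ to $\cR_i(k)$. This map is onto. Indeed, given $g \in \cR_i(k)$, the row $f = gA^{-k}$ lies in $\cL_i(k)$, and Lemma \ref{lemma_impulse} shows that $f\Phi \in \cP(k)$ and $\mathrm{ev}_k(f\Phi) = g$.

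	For $\rho \in \cP(k-1)$, we have $\mathrm{ev}_k(\rho) = \mathrm{ev}_{k-1}(\rho) A$ and $\mathrm{ev}_k(q\rho) = \mathrm{ev}_{k-1}(\rho)$. Therefore $\mathrm{ev}_k$ induces a surjection
	\begin{equation*}
		\frac{\cP(k)}{\cP(k-1) + q\cP(k-1)} \longrightarrow \frac{\cR_i(k)}{\cR_i(k-1)A + \cR_i(k-1)}.
	\end{equation*}
	A comparison of degrees gives $\cP(k-1) \cap q\cP(k-1) = q\cP(k-2)$. Taking dimensions, we obtain
	\begin{equation*}
		\gamma_i(k) \leq \pi_k - 2\pi_{k-1} + \pi_{k-2}, \qquad k \geq 1.
	\end{equation*}
	Now $\gamma_i(1) = \rank H_i$, and $\gamma_i(k) = 0$ for $k > N \overset{def}{=} D_i + 1$ by Lemma \ref{lemma_spaces}\textbf{(i)}. Summing over $1 \leq k \leq N$ gives
	\begin{equation} \label{eq_rank_lower}
		\rank H_i + c_i^{\star} \leq \pi_N - \pi_{N-1}.
	\end{equation}

	The map $\rho \mapsto \rho_N$ on $\cP(N)$ has kernel $\cP(N-1)$. So $\cP(N)$ contains $r = \pi_N - \pi_{N-1}$ rows whose coefficients of $q^N$ are linearly independent. Some $r \times r$ minor of these rows has a nonzero coefficient of $q^{rN}$, so the rows are independent over $\mathbb{R}(q)$. They lie in the row space of $\Phi$, and hence $r \leq \rank \Phi$. Together with \eqref{eq_rank_upper} and \eqref{eq_rank_lower}, this proves the Lemma.
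\end{proof}

\subsection{Proof of Theorem \ref{thm_main} and Corollary \ref{cor_main}} \label{subsection_assembly}
\quad\textit{Proof of Theorem \ref{thm_main}:}

\textbf{Necessity:} Let $\bar{x} \in \cR_i(k)^{\perp}$. By Lemma \ref{lemma_causal}, the initial states $\bar{x}$ and $-\bar{x}$ produce the same estimate $\hat{x}_i(k)$, so their errors differ by $2A^k \bar{x}$. One of the two errors therefore has norm at least $\|A^k \bar{x}\|$, which gives the bound $\varepsilon_i(k)$. If $f \xt_i(k) = 0$ for all $x(0)$, then $fA^k \bar{x} = 0$ for all such $\bar{x}$, and so $f \in \cL_i(k)$. This proves \textbf{(i)}.

\textbf{Sufficiency:} Lemma \ref{lemma_performance} gives an observer with the bounds stated in \textbf{(ii)}, and this observer is itself a scheme. Together with \textbf{(i)}, this shows that an LTI distributed observer is time-optimal if and only if it satisfies \eqref{eq_exact}. This proves \textbf{(ii)}.

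\textbf{Invertible plants:} Part \textbf{(iii)} now follows from Lemmas \ref{lemma_static} and \ref{lemma_inflow}. \hfill \QED

\quad\textit{Proof of Corollary \ref{cor_main}:} Condition \eqref{eq_deadline} says that $\cL_i(k_i) = \mathbb{R}^{1 \times n}$ for all $i$. The claims about deadlines follow from Theorem \ref{thm_main} and the monotonicity of $\cL_i(k)$.

By Theorem \ref{thm_main}\textbf{(i)} and \eqref{eq_decay}, our linear observer achieves omniscience asymptotically if and only if $\varepsilon_i(k) \to 0$ for all $i$. By Lemma \ref{lemma_spaces}\textbf{(ii)}, this means that every pair $(A, H_{\mathbb{A}_i})$ is detectable. Each $\mathbb{A}_i$ contains a source component, and equals that component when $i$ belongs to it. This gives the last claim. \hfill \QED

\section{Conclusions} \label{sec_conclusion}
For a noise-free LTI plant and a fixed graph, one LTI distributed observer recovers every linear function of the state at every observer as early as any scheme can. When $A$ is invertible, it has order $n$ and the least inflow among time-optimal LTI designs. Scalar weights cannot match it in general, in settling time or in order.

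The inflow bound concerns time-optimality in the full sense of Definition \ref{def_optimal}. We have not determined the least inflow for singular $A$, or for designs that only have to meet a final deadline. An additive constant also remains between the upper and lower bounds on the worst-case augmented dimension in \eqref{eq_scalar}.

\begin{appendices}
\section{The Proof of Proposition \ref{prop_singular}} \label{appen_singular}
Let $\mathcal{G}$ be the path $1 \to 2 \to \cdots \to m$, and let
\begin{equation*}
	A = \begin{pmatrix} 2I_p & 0 \\ 0 & 0 \end{pmatrix}, \qquad H_1 = \begin{pmatrix} I_p & I_p \end{pmatrix}, \qquad H_m = \begin{pmatrix} 0 & I_p \end{pmatrix},
\end{equation*}
with all other $H_i$ zero. For $i < m$, the space $\cR_i(m)$ contains the rows of $H_1$ and $H_1 A$. The space $\cR_m(m)$ contains the rows of $H_1$ and $H_m$. Thus $\cL_i(m) = \mathbb{R}^{1 \times n}$ for all $i$. Hence $\tau \leq m$, and the order bound of Theorem \ref{thm_main} is at most $2p + (m-1)p$.

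Take a time-optimal observer. Let $X(t)$ and $Y(t)$ be the impulse responses from $y_1$ and from $y_m$ to the first $p$ coordinates of $\hat{x}_m$. We have $X(t) = 0$ for $t < m$, because $d(1,m) = m-1$. By Lemma \ref{lemma_impulse}, $X(t) H_1 + Y(t) H_m = 0$ for $t > m$, and so $Y(t) = 0$ for $t > m$. The same Lemma gives
\begin{equation*}
	\sum_{t=1}^{m} \begin{pmatrix} X(t) & X(t) + Y(t) \end{pmatrix} A^{m-t} = \begin{pmatrix} 2^m I_p & 0 \end{pmatrix}.
\end{equation*}
The first block column gives $X(m) = 2^m I_p$, and the second gives $Y(m) = -2^m I_p$.

The block Hankel matrix $\left( Y(s+t-1) \right)_{s,t=1}^{m}$ therefore has invertible blocks on its antidiagonal and zero blocks below it. Its rank is $mp$. Vertex $m$ has no outgoing edge, so $u_m$ does not depend on $y_m$, and $Y(t) = \begin{pmatrix} I_p & 0 \end{pmatrix} \mathbf{C}_m \mathbf{F}_m^{t-1} \mathbf{K}_m$. The Hankel matrix thus factors through the state space of observer $m$, whose dimension must be at least $mp$. \hfill \QED

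\section{The Proof of Theorem \ref{thm_scalar}} \label{appen_scalar}
The pair $(A,H)$ has observability index $p$, and $D_i = m-1$. The claim about \eqref{eq_static} therefore follows from Remark \ref{remark_index}.

Now take an observer \eqref{eq_scalar} with weight matrix $\mathbf{W}$, and write $w_i = \mathbf{w}_{ii}$. The only other entry that can be nonzero in row $i$ is $\mathbf{w}_{i,i-1} = 1 - w_i$, with indices modulo $m$. Put $\beta = \prod_i (1 - w_i)$. The errors satisfy
\begin{equation} \label{eq_cycle_error}
	\begin{pmatrix} \xt_i(k+1) \\ z_i(k+1) \end{pmatrix}
	= \underbrace{\begin{pmatrix} w_i A - \mathbf{K}_i H_i & -\mathbf{P}_i \\ \mathbf{Q}_i H_i & \mathbf{S}_i \end{pmatrix}}_{M_i}
	\begin{pmatrix} \xt_i(k) \\ z_i(k) \end{pmatrix}
	+ \begin{pmatrix} (1 - w_i) A \xt_{i-1}(k) \\ 0 \end{pmatrix}.
\end{equation}

\subsection{Proof of (i)}
If $w_i = 1$ for some $i$, then $\hat{x}_i$ is driven by $y_i$ alone. Since $(A,H_i)$ is unobservable and $A$ is invertible, this estimate cannot be exact for all $x(0)$. Hence $\beta \neq 0$.

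We have $\det(sI - \mathbf{W}) = R(s) - \beta$, where $R(s) = \prod_i (s - w_i)$. Suppose that zero is a root of multiplicity at least three. Then $R(0) = \beta \neq 0$ and $R'(0) = R''(0) = 0$. As the $w_i$ are real, this contradicts
\begin{equation*}
	\frac{R'(0)^2 - R(0)R''(0)}{R(0)^2} = \sum_i \frac{1}{w_i^2} > 0.
\end{equation*}
So $\mathbf{W}$ has at least $m-2$ nonzero eigenvalues, counted with multiplicity, and $\rank (\mathbf{W} \otimes A)^k \geq n(m-2)$.

Let all $z_i(0)$ be zero. Require of the stacked error $\xt(0)$ that $(e_i^T \otimes H_i)(\mathbf{W} \otimes A)^t \xt(0) = 0$ for $i \in \{1,2\}$ and $0 \leq t < k$. These are $2k$ linear conditions. By induction in \eqref{eq_cycle_error}, they make all innovations and augmented states vanish before time $k$, so that $\xt(k) = (\mathbf{W} \otimes A)^k \xt(0)$. This vector is zero by assumption. Hence $\rank (\mathbf{W} \otimes A)^k \leq 2k$, which proves \textbf{(i)}.

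\subsection{Proof of (ii)}
Here $A = \lambda I_2$. Suppose that omniscience is achieved with $\mu = \sum_i \mu_i \leq m-5$. We show that $\lambda$ is bounded in terms of $m$.

\textbf{Stability:} Factoring out the unobservable subspace of $(\mathbf{S}_i, \mathbf{P}_i)$ does not change the estimates or increase $\mu$. So we may assume that these pairs are observable. Let $M$ be the matrix of the whole system \eqref{eq_cycle_error}. An eigenvector of $M$ whose eigenvalue has modulus at least one must have $\xt = 0$, because the errors tend to zero. Each $z_i$ is then zero or an eigenvector of $\mathbf{S}_i$ in $\ker \mathbf{P}_i$, and observability excludes the latter. Hence all eigenvalues of $M$ lie inside the unit circle. Since $M$ has size at most $3m$, we obtain
\begin{equation} \label{eq_chi}
	\chi(q) \overset{def}{=} \det(I - qM/\lambda) = \sum_{j \geq 0} \chi_j q^j, \qquad \chi_0 = 1, \qquad |\chi_j| \leq 2^{3m} \lambda^{-j}.
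\end{equation}

\textbf{A trace identity:} Expand $\tr M^k$ over closed walks on the cycle with a loop added at each vertex. A closed walk of length $k < m$ stays at one vertex. For $k = m$, there are also $m$ walks that go once around the cycle, and each contributes $2\beta\lambda^m$. Thus
\begin{equation*}
	\tr M^k = \sum_i \tr M_i^k \quad (1 \leq k < m), \qquad \tr M^m = \sum_i \tr M_i^m + 2m\beta\lambda^m.
\end{equation*}
The power series identity $\det(I - qX) = \exp \left( -\sum_{k \geq 1} q^k \tr X^k / k \right)$ now gives
\begin{equation} \label{eq_congruence}
	\prod_i \det(I - qM_i/\lambda) \equiv (1 + 2\beta q^m) \chi(q) \pmod{q^{m+1}}.
\end{equation}

On the vectors $(x,0)$ with $x \in \ker H_i$, the matrix $M_i$ acts as multiplication by $\lambda w_i$. Let $\omega \in \mathbb{R}^{2m-2}$ list $w_1$ and $w_2$ once and every other $w_i$ twice. The left side of \eqref{eq_congruence} then equals $U(q) \prod_a (1 - \omega_a q)$, where $U$ is a polynomial of degree at most $\mu + 2 \leq m-3$. Write
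\begin{equation*}
	\prod_a (1 - \omega_a q)^{-1} = \sum_{j \geq 0} h_j(\omega) q^j,
\end{equation*}
where $h_j$ is the complete homogeneous symmetric polynomial of degree $j$. Let $s$ be the even number among $m-2$ and $m-1$. The coefficients of $q^s$ and $q^m$ in $U$ vanish, so \eqref{eq_congruence} yields
\begin{equation} \label{eq_coefficients}
	h_s(\omega) = -\sum_{j=1}^{s} \chi_j h_{s-j}(\omega), \qquad 2\beta = -\sum_{j=0}^{m} \chi_j h_{m-j}(\omega).
\end{equation}

\textbf{Positivity:} Since $s$ is even, $h_s(\omega) > 0$ for all real $\omega \neq 0$. This is a theorem of Hunter \cite{hunter1977}. It also follows from the known identity $s! \, h_s(\omega) = \mathrm{E} \left( \sum_a \omega_a X_a \right)^s$, where the $X_a$ are independent exponential random variables of mean one. By homogeneity, $h_s(\omega) \geq \kappa_0 \|\omega\|^s$ with $\kappa_0 > 0$.

From here on, all constants depend only on $m$. Put $\vartheta = \lambda \|\omega\|$. By \eqref{eq_chi} and the first equation of \eqref{eq_coefficients}, $\kappa_0 \vartheta^s \leq C \sum_{j=1}^{s} \vartheta^{s-j}$. Hence $\vartheta$ is bounded, and $\|\omega\| \leq C'/\lambda$. The second equation of \eqref{eq_coefficients} then gives $|\beta| \leq C'' \lambda^{-m}$. On the other hand, every $w_i$ is an entry of $\omega$, so $\beta \geq (1 - C'/\lambda)^m$ when $\lambda > C'$. These two bounds are incompatible for large $\lambda$, which proves \textbf{(ii)}. \hfill \QED
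\end{appendices}

\end{document}
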